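\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\ab}{abs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lb}{{\bar\ell}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bb}[2]{[\![#1,#2]\!]}

\begin{document}
\title{Asymptotic Errors for Convex and Monotone Problems\\ with Polynomial Haar Designs\\ (or: Kabashima's Formula as Nonlinear Subordination)}
\author{Claude}
\date{Autonomous unpublished manuscript}
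\maketitle

\begin{abstract}
Kabashima's replica formula describes the solution of a convex generalized linear model whose design matrix is rotationally invariant. We show that it is one case of a formula valid for every design that is a noncommutative polynomial in Haar orthogonal matrices, their transposes and arbitrary deterministic matrices. A Haar matrix may occur several times, the unknown may be matrix-valued, the cost need not be separable, and gradients may be replaced by monotone operators. The formula replaces each product with a Haar matrix by a Gaussian vector plus a linear reaction term. Its parameters are two matrices whose size does not depend on the dimension $N$. For a smooth loss and any positive amount of strong convexity, we prove that the equations for these matrices have a solution and that the law they predict is unique. We then prove that this law is within Wasserstein distance $O(\log N)$ of the law of the whole estimator, a vector of norm of order $\sqrt N$. The rate is optimal up to the logarithm. For linear problems the formula gives the subordination equations of free probability. The proof does not require a message passing algorithm to converge.
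\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Exact asymptotics for high-dimensional estimation are usually derived one matrix ensemble at a time. Consider labels produced by a teacher,
\begin{equation}\label{teacher}
y=\varphi(F_0x_0,\omega),
\end{equation}
and a student that minimizes a convex cost,
\begin{equation}\label{student}
\hat x=\argmin_x\{g(Fx,y)+f(x)\}.
\end{equation}
Kabashima \cite{Kab08} predicted the behavior of $\hat x$ when $F=F_0=O_2DO_1$, with $O_1,O_2$ independent Haar orthogonal matrices. Gerbelot, Abbara and Krzakala \cite{GAK23} proved the prediction for sufficiently strongly convex separable problems. They extended it to other convex problems under a concentration hypothesis. In both cases they assumed that the replica equations have a unique solution.

In that model each Haar matrix acts once on the unknown. This fails for a classifier with several outputs, for the trajectory $(Ox,O^2x,\dots,O^dx)$ of a linear system, and for a linear network with tied weights and skip connections such as $F=(I+D_2O)(I+D_1O)$. Equilibria of games and of ecosystems pose a further difficulty, since they minimize nothing.

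For \emph{linear} equations none of this is an obstacle. Free probability gives one finite system of matrix equations, the subordination equations, for any polynomial in randomly rotated matrices \cite{BMS17}. This paper gives the nonlinear counterpart. We let $F$ and $F_0$ be arbitrary polynomials in Haar matrices and deterministic matrices, and we study the inclusion
\begin{equation}\label{inclusion}
0\in A(\hat x)+F^\top T(F\hat x,F_0x_0),
\end{equation}
where $A$ and $T(\cdot,z_0)$ are monotone operators. Problem \eqref{student} is the case $A=\partial f$ and $T(z,z_0)=\nabla_zg(z,\varphi(z_0,\omega))$, with $x_0$ and $\omega$ held fixed.

\subsection{Main contributions}
\begin{itemize}[leftmargin=*,noitemsep]
\item We prove a replica formula for every fixed point equation built from Haar matrices that satisfies a quadratic stability condition (Theorem \ref{main}). This covers \eqref{inclusion} for every polynomial design when $A$ is strongly monotone and $T$ is Lipschitz (Theorem \ref{glm}).
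\item We prove that the matrix-valued replica equations have a solution and determine a unique law. No concentration hypothesis is needed, and the strong convexity constant may be arbitrarily small.
\item The formula holds at finite $N$ for the law of the entire solution, with relative error $O(\log N/\sqrt N)$. Only the logarithm can be improved.
\item We introduce a proof method that replaces the convergence analysis of message passing. We build a second family of orthogonal matrices for which the true solution and the predicted solution nearly solve the same stable equation.
\end{itemize}

\subsection{Related work}
For Gaussian designs, convex estimators have been analyzed by approximate message passing \cite{BM12} and by Gaussian comparison \cite{TAH18}. Matrix-valued unknowns are treated in \cite{LSG21,MCG26}. The finite-size distributional bounds we know for the Gaussian LASSO have relative errors of order $N^{-1/4}$ \cite{CMW23} and $N^{-1/3}$ \cite{LW24}, up to logarithms. Lotka--Volterra equilibria with non-symmetric Gaussian interactions are treated in \cite{GHN24}. A Gaussian matrix equals $O_2DO_1$ given its singular values, so it falls within our setting after conditioning.

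For rotationally invariant designs the closest work is \cite{GAK23}. The square loss is studied in \cite{GAK20,LS23,TYR26}. These papers concern a single rotationally invariant matrix, a vector unknown and a separable cost.

Replacing a matrix product by a Gaussian vector and a reaction term is the basic rule of state evolution. It is known in great generality for a \emph{fixed number of iterations} \cite{RSF19,FRS18,PSR20,Fan22,Yan20,GB23,LAP26}. Such results describe the solution of an equation only once the iteration is shown to converge. For a general convergent iteration, the number of parameters grows with time. Our formula concerns the solution itself and has a fixed number of parameters.

For linear problems, subordination is due to Voiculescu and Biane \cite{Bia98,Voi00}, and its use for arbitrary polynomials is due to \cite{BMS17}. See also \cite{HRS07}, and \cite{CO26} for a dynamical approach to the inverse of a sum.

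We borrow three ideas. Quadratic constraints come from control theory \cite{MR97,LRP16} and were applied to message passing in \cite{GAK23}. Revealing a random matrix one product at a time is the technique of \cite{Bol14,RSF19}, which we use in the form of \cite{Lu21}. Estimate \eqref{schwarz} below is a nonlinear version of the fact that subordination maps preserve a half-plane \cite{BMS17}.

\section{Background on Haar equations and MLVAMP}\label{background}
We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean (Frobenius) norm and inner product, and $\|\cdot\|_\op$ for the operator norm. The quadratic Wasserstein distance $W_2$ uses $\|\cdot\|$ \emph{without normalization}.

\subsection{Variable splitting}\label{splitting}
Let $(O_e)$ be finitely many independent Haar matrices, with $O_e\in O(N_e)$. To each $e$ we attach two \emph{letters} $e$ and $\bar e$. We set $O_{\bar e}=O_e^\top$, $N_{\bar e}=N_e$ and $\bar{\bar e}=e$. Given integers $k_\ell\ge0$ with sum $k$, define
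\[
\cH=\bigoplus_\ell\R^{N_\ell\times k_\ell},\qquad (\cO u)_\ell=O_\ell u_\ell .
\]
An element of $\cH$ is thus a list of $k$ columns, each carrying a letter. A \emph{Haar equation} is an equation
\begin{equation}\label{haar}
w=\cO\,\Phi(w),
\end{equation}
where $\Phi:\cH\to\cH$ is deterministic. We call $u=\Phi(w)$ the inputs of the Haar matrices and $w$ their outputs.

A matrix $F$ is a \emph{polynomial design of length $d$} if $z=Fx$ is computed by a recursion
\begin{equation}\label{forward}
u^f=L_{ux}x+L_{uw}w^f,\qquad w^f_j=O_{\ell_j}u^f_j\quad(1\le j\le d),\qquad z=L_{zx}x+L_{zw}w^f .
\end{equation}
Here the four matrices $L$ are deterministic and $L_{uw}$ is strictly lower block triangular. Every noncommutative polynomial in the $O_\ell$ and deterministic matrices has this form. So does the map $X\mapsto FX$ on matrices with a fixed number of columns. The product $p=F^\top v$ is computed by
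\begin{equation}\label{backward}
u^b=L_{zw}^\top v+L_{uw}^\top w^b,\qquad w^b_j=O_{\bar\ell_j}u^b_j,\qquad p=L_{zx}^\top v+L_{ux}^\top w^b .
\end{equation}
The teacher's product $z_0=F_0x_0$ has its own recursion \eqref{forward}, with variables $(u^0,w^0)$.

To write \eqref{inclusion} as a Haar equation, treat $w=(w^0,w^f,w^b)$ as given and keep only the deterministic relations in these three recursions. Close the system with
\begin{equation}\label{closure}
v=T(z,z_0),\qquad 0\in A(x)+p .
\end{equation}
Under Assumption \ref{a2} below this determines $x$, $z$, $z_0$ and $u=(u^0,u^f,u^b)$. We put $\Phi(w)=u$. Then \eqref{haar} is equivalent to \eqref{inclusion}.

\subsection{Quadratic constraints}
Split $k\times k$ matrices into blocks indexed by pairs of letters. Call a matrix \emph{even} if only its blocks $(\ell,\ell)$ may be nonzero, and \emph{odd} if only its blocks $(\lb,\ell)$ may be nonzero. The sums $M=a+b$, with $a$ even and $b$ odd, form an algebra that is closed under transposition and inversion. It acts on $\cH$ by $(uM)_\ell=u_\ell M_{\ell\ell}+u_\lb M_{\lb\ell}$. It also acts on pairs $\pi=(w,u)$, by
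\[
\pi M=(wa+ub,\ ua+wb),\qquad\text{so that}\quad (\pi M)M'=\pi(MM').
\]
If $w=\cO u$, then $\cO(ua)=wa$ and $\cO(wb)=ub$. Hence
\begin{equation}\label{invariance}
\text{if a pair $\pi$ satisfies $w=\cO u$, then so does $\pi M$.}
\end{equation}
For $S$ even and symmetric, and $K$ odd and antisymmetric, let
\[
\cQ(w,u)=\ip w{wS}-\ip u{uS}+2\ip w{uK}.
\]
This form vanishes whenever $w=\cO u$, whatever the orthogonal matrices are.

\subsection{Replica-symmetric solutions}
For random $u,v\in\cH$, define an even matrix $[u,v]_0$ and an odd matrix $[u,v]_1$ by
\[
([u,v]_0)_{\ell\ell}=\frac{\E\,u_\ell^\top v_\ell}{N_\ell},\qquad
([u,v]_1)_{\lb\ell}=\frac{\E\,u_\lb^\top v_\ell}{N_\ell}.
\]
For an even matrix $\Sigma\succeq0$, we write $\xi\sim\mathsf N(\Sigma)$ if the blocks $\xi_\ell$ are independent and each has i.i.d.\ centered Gaussian rows with covariance $\Sigma_{\ell\ell}$.

\begin{definition}\label{rs}
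A \emph{replica-symmetric solution} of \eqref{haar} consists of an odd matrix $B$ with $I-B$ invertible, an even matrix $\Sigma\succeq0$, and a square-integrable function $w=w(\xi)$ of $\xi\sim\mathsf N(\Sigma)$, such that almost surely
\begin{equation}\label{decoupled}
w=\Phi(w)B+\xi ,
\end{equation}
and such that $r=\Phi(w)-wB$ satisfies
\begin{equation}\label{replica}
[r,r]_0=\Sigma,\qquad [\xi,r]_1=0 .
\end{equation}
\end{definition}

Equation \eqref{decoupled} contains no random matrix. If $\Phi$ acts row by row, it splits into independent equations in at most $k$ real unknowns. With $u=\Phi(w)$ we have $(\xi,r)=(w,u)(I-B)$. The matrix $I+B$ is conjugate to $I-B$ by a diagonal matrix of signs. So $\Theta=(I-B^2)^{-1}$ exists, and
\begin{equation}\label{inverse}
w=(\xi+rB)\Theta,\qquad u=(r+\xi B)\Theta .
\end{equation}

By \eqref{invariance}, the relation $w=\cO u$ is equivalent to $\xi=\cO r$. The iteration $\xi^{t+1}=\cO\,r(\xi^t)$ is the analogue of multilayer vector approximate message passing (MLVAMP) \cite{FRS18} with frozen parameters. In this language $B$ is the Onsager correction and \eqref{replica} is the stationary state evolution. We will not need to run this iteration.

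\section{Main result}

\begin{assumption}\label{a1}
There are $N\ge2$ and $\delta\in(0,1/2]$ such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\delta N\le N_\ell\le N$ for every letter $\ell$;
\item $\|\Phi(0)\|^2\le N/\delta$;
\item for some $S,K$ as above, with $\delta I\preceq S\preceq I$ and $\|K\|_\op\le1$, all increments $\Delta w=w-w'$ and $\Delta u=\Phi(w)-\Phi(w')$ satisfy
\[
\cQ(\Delta w,\Delta u)\ge\delta\big(\|\Delta w\|^2+\|\Delta u\|^2\big).
\]
\end{enumerate}
\end{assumption}
Condition (c) is deterministic and implies that $\Phi$ is Lipschitz. Every strict contraction satisfies it with $S=I$ and $K=0$. We assume neither separability nor a potential, and $\Phi$ need not converge in any sense as $N$ grows.

\begin{theorem}[Replica formula for Haar equations]\label{main}
Under Assumption \ref{a1}, equation \eqref{haar} has a unique solution $w^*$, and the following hold.
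\begin{enumerate}[label=(\alph*)]
\item There is a replica-symmetric solution for which \eqref{decoupled} has exactly one solution for every $\xi\in\cH$. If $\Phi$ is $\kappa$-Lipschitz with $\kappa<1$, one can take $\|B\|_\op\le\kappa$.
\item The law $\nu$ of $w(\xi)$ is the same for all replica-symmetric solutions. If one of them has $\Sigma\succ0$, they all have the same $(B,\Sigma)$.
\item We have
\[
W_2\big(\Law(w^*),\nu\big)\le C\log N .
\]
Moreover, for each $1$-Lipschitz $\psi:\cH\to\R$, with probability at least $1-CN^{-2}$,
\[
\Big|\psi(w^*)-\int\psi\,d\nu\Big|\le C\log N .
\]
Here $C=C_k\delta^{-c}$, where $C_k$ depends only on $k$ and $c$ is an absolute constant.
\end{enumerate}
\end{theorem}

The bound $C\log N$ cannot be replaced by $o(1)$. Indeed, let $k=1$ and let $\Phi$ be a constant vector of norm $\sqrt N$ in $\R^N$. Then $w^*$ is uniform on a sphere, $\nu$ is standard Gaussian, and $W_2^2\to1/2$.

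We now return to the estimation problem.

\begin{assumption}\label{a2}
There are $N\ge 2$, $d\ge1$ and $\Lambda\ge2$ such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $F$ and $F_0$ are polynomial designs of length at most $d$, their matrices $L$ have operator norm at most $\Lambda$, and $N/\Lambda\le N_e\le N$;
\item $A$ is maximal monotone and $\Lambda^{-1}$-strongly monotone;
\item $T$ is $\Lambda$-Lipschitz, and monotone in its first argument;
\item $x_0$, $T(0,0)$ and $A^{-1}(0)$ have norm at most $\Lambda\sqrt N$.
\end{enumerate}
\end{assumption}
The regularizer may be non-smooth and may contain constraints. The square, Huber, logistic and softmax losses all have Lipschitz gradients in $z$.

\begin{theorem}[The Kabashima formula for polynomial designs]\label{glm}
Under Assumption \ref{a2}, the map $\Phi$ of Section \ref{splitting} satisfies Assumption \ref{a1} with $k\le3d$. Take any replica-symmetric solution, and let $x(\xi),z(\xi),z_0(\xi)$ be the variables determined by $w(\xi)$. Then
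\[
W_2\Big(\Law\big(\hat x,F\hat x,F_0x_0\big),\ \Law\big(x(\xi),z(\xi),z_0(\xi)\big)\Big)\le C\log N .
\]
The constant $C$ depends only on $d$ and $\Lambda$, and is polynomial in $\Lambda$.
\end{theorem}
\begin{proof}See Appendix \ref{app:glm}.\end{proof}

\begin{corollary}[Errors and marginals]
In the setting of Theorem \ref{glm}, suppose that $\hat x,x_0\in\R^N$. Then
\[
\Big|\frac1N\E\|\hat x-x_0\|^2-\frac1N\E\|x(\xi)-x_0\|^2\Big|\le\frac{C\log N}{\sqrt N}.
\]
For $n\le N$, the average of $W_2^2(\Law(\hat x_I),\Law(x(\xi)_I))$ over all sets $I$ of $n$ coordinates is at most $Cn(\log N)^2/N$.
\end{corollary}
\begin{proof}
Take an optimal coupling. The first bound follows from the Cauchy--Schwarz inequality, since $\|\hat x\|\le C\sqrt N$. For the second, each coordinate lies in a fraction $n/N$ of the sets.
\end{proof}

Assumption \ref{a2}(c) asks for a Lipschitz teacher. Discontinuous teachers, such as the sign function, are covered by conditioning.

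\begin{corollary}[Arbitrary teachers]
Let $N\ge4d\Lambda$. Let $T$ depend on $z_0$ and on independent noise in any measurable way. Suppose that $z\mapsto T(z)$ is always monotone and $\Lambda$-Lipschitz with $\|T(0)\|\le\Lambda\sqrt N$, and keep the rest of Assumption \ref{a2}. Conditionally on $w^0$ and the noise, $F$ is a polynomial design of length at most $d$ in new Haar matrices. Theorem \ref{glm}, with no teacher columns, applies to the conditional law of $(\hat x,F\hat x)$.
\end{corollary}
\begin{proof}
The conditioning reveals each $O_e$ on at most $d$ adaptively chosen directions. Thus $O_e=M_0+M_1O_e'M_2^\top$, where the $M_i$ are known matrices of norm at most one and the $O'_e$ are independent Haar matrices of size at least $N_e-d$. Substitute this in \eqref{forward}. The result is again triangular, with coefficients bounded by a polynomial in $\Lambda$.
\end{proof}

\section{Examples}

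\subsection{Rotationally invariant data with several outputs}
Let $F=F_0=O_2DO_1$ with $D\in\R^{M\times N}$, and let $x,x_0\in\R^{N\times q}$. The Haar products are
\[
s_0=O_1x_0,\quad s=O_1x,\quad z_0=O_2Ds_0,\quad z=O_2Ds,\quad t=O_2^\top v,\quad p=O_1^\top D^\top t .
\]
We parametrize $(B,\Sigma)$ by $q\times q$ matrices $\hat Q_i,\hat m_i,\hat\chi_i$ for $i\in\{1x,2x,1z,2z\}$. Let $s_0$, $z_0$ and the $\xi_i$ be independent, with i.i.d.\ centered Gaussian rows. Their covariances are $\rho_x=x_0^\top x_0/N$, $\rho_z=\rho_x\|D\|^2/M$ and $\hat\chi_i$. Equation \eqref{decoupled} becomes
\begin{align*}
p&=x\hat Q_{1x}-x_0\hat m_{1x}-\xi_{1x}, & s\hat Q_{2x}&=s_0\hat m_{2x}+\xi_{2x}-D^\top t,\\
t&=Ds\hat Q_{2z}-Ds_0\hat m_{2z}-\xi_{2z}, & z\hat Q_{1z}&=z_0\hat m_{1z}+\xi_{1z}-v .
\end{align*}
With \eqref{closure}, this makes $x$ and $z$ proximal points and $s$ the solution of a linear system.

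Put $\Gamma_x=\hat Q_{1x}+\hat Q_{2x}$ and $\hat m_x=\hat m_{1x}+\hat m_{2x}$. The columns of $r$ attached to $s_0$, $s$ and $p$ are
\[
x_0,\qquad (x\Gamma_x-x_0\hat m_{1x}-\xi_{1x})\hat Q_{2x}^{-1},\qquad -(s\Gamma_x-s_0\hat m_x-\xi_{2x}).
\]
Writing $(a,b)=\E\,a^\top b/N$, the equations \eqref{replica} for $O_1$ are therefore
\begin{gather*}
(\xi_{1x},x)\Gamma_x=\hat\chi_{1x},\qquad (\xi_{2x},s)\Gamma_x=\hat\chi_{2x},\qquad (x_0,x)\Gamma_x=(s_0,s)\Gamma_x=\rho_x\hat m_x,\\
\Gamma_x^\top(x,x)\Gamma_x=\Gamma_x^\top(s,s)\Gamma_x=\hat m_x^\top\rho_x\hat m_x+\hat\chi_{1x}+\hat\chi_{2x}.
\end{gather*}
The equations for $O_2$ follow by changing the subscript $x$ to $z$, the variables $(x_0,x,s_0,s)$ to $(z_0,z,Ds_0,Ds)$, and $N$ to $M$.

Any solution with $\hat Q_{2x},\hat Q_{1z},\Gamma_x,\Gamma_z$ invertible is a replica-symmetric solution, so it gives the law in Theorem \ref{glm}. For $q=1$ and separable costs, Gaussian integration by parts turns these twelve equations into those of \cite[Theorem 1]{GAK23}, with empirical distributions in place of their limits.

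\subsection{Free convolution of monotone operators}
\begin{corollary}\label{free}
Let $A_1,A_2$ be $\Lambda$-Lipschitz, $\Lambda^{-1}$-strongly monotone maps on $\R^{N\times q}$, with $\|A_i(0)\|\le\Lambda\sqrt N$. Let $\hat x$ solve $A_1(x)+O^\top A_2(Ox)=0$. There are $q\times q$ matrices $\Gamma_1,\Gamma_2$ with positive definite symmetric parts, and covariances $\Sigma_1,\Sigma_2$, with the following property. Let $\eta_1,\eta_2$ be independent with i.i.d.\ centered Gaussian rows of covariances $\Sigma_1,\Sigma_2$. Define $x_i$ by $A_i(x_i)+x_i\Gamma_i=\eta_i$, and put $\Gamma=\Gamma_1+\Gamma_2$. Then
\begin{equation}\label{subord}
(\eta_i,x_i)\Gamma=\Sigma_i,\qquad \Gamma^\top(x_i,x_i)\Gamma=\Sigma_1+\Sigma_2\qquad(i=1,2),
\end{equation}
and $W_2(\Law(\hat x,O\hat x),\Law(x_1,x_2))\le C\log N$, where $C$ depends only on $q$ and $\Lambda$.
\end{corollary}
\begin{proof}
Let $e$ be the letter of $O$ and write $p_i=A_i(x_i)$. Put
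\[
w_{\bar e}=x_1+p_1,\quad u_e=x_1-p_1,\quad w_e=x_2+p_2,\quad u_{\bar e}=x_2-p_2 .
\]
The map $w\mapsto u$ consists of the Cayley transforms of $A_1$ and $A_2$, which are strict contractions. The relation $w=\cO u$ says that $x_2=Ox_1$ and $p_2=-Op_1$.

Apply Theorem \ref{main}. Let $B_1=B_{e\bar e}$ and $B_2=B_{\bar ee}$, and set
\[
\Gamma_i=(I-B_i)(I+B_i)^{-1},\qquad \eta_1=\xi_{\bar e}(I+B_1)^{-1},\qquad \eta_2=\xi_e(I+B_2)^{-1}.
\]
Then \eqref{decoupled} reads $p_i+x_i\Gamma_i=\eta_i$. Also $r_{\bar e}=(x_2\Gamma-\eta_2)(I+B_1)$ and $r_e=(x_1\Gamma-\eta_1)(I+B_2)$, so \eqref{replica} is \eqref{subord}.
\end{proof}

Suppose that $q=1$, that $\Sigma_i>0$, and that $A_i$ is affine with linear part $D_i$. The first equation of \eqref{subord} becomes
\[
\frac1N\tr(D_1+\Gamma_1)^{-1}=\frac1N\tr(D_2+\Gamma_2)^{-1}=\frac1{\Gamma_1+\Gamma_2}.
\]
These are the subordination equations for the free sum of $D_1$ and $D_2$. If only $A_2=D$ is linear, possibly non-normal, the effective noise seen by $A_1$ has variance
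\[
\Sigma_1=\frac{\E\|x_1\|^2}{N}\Big(\Gamma^2-\frac{N}{\|(D+\Gamma_2)^{-1}\|^2}\Big).
\]

\subsection{Observations along a trajectory}
Let $Fx=(Ox,O^2x,\dots,O^dx)$, with deterministic labels and separable $f$ and $g$. Here $u^f=(x,w^f_1,\dots,w^f_{d-1})$, $u^b_j=v_j+w^b_{j+1}$ with $w^b_{d+1}=0$, and $p=w_1^b$. Equation \eqref{decoupled} reads
\[
w^f=u^bB_1+\xi^f,\qquad w^b=u^fB_2+\xi^b,
\]
with $d\times d$ matrices $B_1,B_2$. The problem reduces to $N$ independent scalar trajectories of length $d$, each with memory and with Gaussian noise correlated in time.

\subsection{Discussion}
The constants are polynomial in $\Lambda$. So the relative error still vanishes when the ridge parameter, or the smoothing parameter of a hinge loss, is a small negative power of $N$. We do not treat problems with no strong convexity at all. Nor do we treat equations that are stable only for typical orthogonal matrices. We do not know whether the logarithm can be removed.

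\section{Sketch of proof of Theorem \ref{main}}
From now on, $C$ denotes a constant of the form $C_k\delta^{-c}$ that may change from line to line. The proof has three parts:
\begin{enumerate}[label=(\roman*),noitemsep]
\item change variables so that $\Phi$ is a contraction;
\item solve the replica equations and show that they determine one law;
\item show that $w^*$ is close to $w(\xi)$, for some $\xi$ built from $O(\log N)$ Gaussian vectors.
\end{enumerate}
We state the lemmas here and prove them in the appendices. Section \ref{matching} completes the proof.

Say that $\Phi$ is \emph{reduced} if it is $\kappa$-Lipschitz with $\kappa<1$ and $(1-\kappa)^{-1}\le C$, and if $\|\Phi(0)\|\le C\sqrt N$. Equation \eqref{haar} then has a unique solution by Banach's theorem, and $\|w^*\|\le C\sqrt N$.

\begin{lemma}[Reduction to a contraction]\label{reduce}
Under Assumption \ref{a1} there are a reduced map $\tilde\Phi$ and a bijection $w\mapsto\tilde w$ of $\cH$, with $C$-Lipschitz inverse, such that $w=\cO\Phi(w)$ if and only if $\tilde w=\cO\tilde\Phi(\tilde w)$. Every replica-symmetric solution for $\tilde\Phi$ with $\|\tilde B\|_\op<1$ is the image of one for $\Phi$, for which \eqref{decoupled} has exactly one solution for every $\xi$.
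\end{lemma}
\begin{proof}See Appendix \ref{app:reduce}.\end{proof}

\begin{lemma}[Existence]\label{exist}
A reduced map has a replica-symmetric solution with $\|B\|_\op\le\kappa$, $\|\Sigma\|_\op\le C$ and $\E\|w\|^2\le CN$. The maps $\xi\mapsto w$ and $\xi\mapsto r$ are defined on all of $\cH$ and are $C$-Lipschitz.
\end{lemma}
\begin{proof}See Appendix \ref{app:exist}.\end{proof}

\begin{lemma}[Uniqueness]\label{unique}
Under Assumption \ref{a1}, any two replica-symmetric solutions can be coupled so that $w=w'$ almost surely. If $\Sigma\succ0$, then also $(B,\Sigma)=(B',\Sigma')$.
\end{lemma}
\begin{proof}See Appendix \ref{app:unique}.\end{proof}

These three lemmas give parts (a) and (b) of Theorem \ref{main}. They also show that it suffices to prove (c) for a reduced map and the solution of Lemma \ref{exist}. We fix both from here on.

A contraction is solved to constant accuracy by $O(\log N)$ matrix-vector products. The next lemma records what those products reveal about the Haar matrices.

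\begin{lemma}[Exploration]\label{explore}
There are integers $m_\ell$, with $m=k+\sum_\ell m_\ell\le C\log N$, such that the following holds if $\min_\ell N_\ell\ge m$. On an extension of the probability space there are random matrices $E_\ell\in\R^{N_\ell\times m_\ell}$ and $E'_\ell\in\R^{N_\ell\times k_\ell}$, and independent standard Gaussian matrices $G_\ell\in\R^{N_\ell\times(m_\ell+k_\ell)}$. With $H_\ell=O_\ell E_\lb$, they satisfy:
\begin{enumerate}[label=(\alph*),noitemsep]
\item the matrix $[E_\ell,E'_\ell,H_\ell]$ has orthonormal columns;
\item with probability at least $1-CN^{-2}$, $\|G_\ell-\sqrt{N_\ell}\,[E_\ell,E'_\ell]\|\le C\log N$ for all $\ell$;
\item if orthogonal matrices $O'_\ell=(O'_\lb)^\top$ satisfy $O'_\ell E_\lb=H_\ell$ for all $\ell$, then the solution of $w=\cO'\Phi(w)$ is within distance $C$ of $w^*$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:explore}.\end{proof}

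Let $\mathcal S$ be the set of families $Q=(Q_\ell)$, where $Q_\ell\in\R^{(m_\ell+k_\ell)\times k_\ell}$ has orthonormal columns. Define
\[
\xi(Q)_\ell=G_\ell Q_\ell\Sigma_{\ell\ell}^{1/2},\qquad w(Q)=w(\xi(Q)),\qquad r(Q)=r(\xi(Q)).
\]
For each fixed $Q$ we have $\xi(Q)\sim\mathsf N(\Sigma)$. We will choose $Q$ after seeing the randomness, so we need the replica equations to hold empirically for all $Q$ at once. Fix a $1/N$-net $\cN$ of $\mathcal S$ with $\log|\cN|\le C(\log N)^2$. Write $\ab(X)=(X^\top X)^{1/2}$.

\begin{lemma}[Uniform concentration]\label{uniform}
With probability at least $1-CN^{-2}$, for all $Q\in\mathcal S$ and all $\ell$,
\[
\|G_\ell\|_\op\le C\sqrt N,\qquad
\big\|\ab(r(Q)_\ell)-\sqrt{N_\ell}\,\Sigma_{\ell\ell}^{1/2}\big\|\le C\log N,\qquad
\|G_\lb^\top r(Q)_\ell\|\le C\sqrt N\log N .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:explore}.\end{proof}

\section{Matching the true solution with the replica solution}\label{matching}
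If $\min_\ell N_\ell<m$, then $N\le C\log N$. In that case Theorem \ref{main}(c) follows from $\|w^*\|^2\le CN$ and $\int\|w\|^2d\nu\le CN$. We therefore assume $\min_\ell N_\ell\ge m$.

\subsection{A second family of orthogonal matrices}
\begin{lemma}\label{match}
On the events of Lemmas \ref{explore}(b) and \ref{uniform}, there is $Q\in\mathcal S$ with $\|w^*-w(Q)\|\le C\log N$.
\end{lemma}
\begin{proof}
Write $X\approx Y$ for $\|X-Y\|\le C\log N$. We look for $Q$, and for $\cO'$ as in Lemma \ref{explore}(c), such that $\xi(Q)\approx\cO'r(Q)$.

\emph{Step 1: decomposition of $r$.} Fix $Q$ and write $r=r(Q)$. Let $\Pi_\lb$ be the projection onto the column span of $[E_\lb,E'_\lb]$. Lemma \ref{uniform} gives $\|r\|\le C\sqrt N$. With Lemma \ref{explore}(b) it then gives
\[
\|\Pi_\lb r_\ell\|\le N_\ell^{-1/2}\big(\|G_\lb^\top r_\ell\|+C\|r_\ell\|\log N\big)\le C\log N .
\]
Decompose
\[
r_\ell=\Pi_\lb r_\ell+H_\lb Y_\ell+r_\ell^\perp,\qquad Y_\ell=H_\lb^\top r_\ell\in\R^{m_\ell\times k_\ell}.
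\]
The columns of $r_\ell^\perp$ are orthogonal to those of $[E_\lb,E'_\lb,H_\lb]$. Put
\[
Z_\ell=\big((r_\ell^\perp)^\top r_\ell^\perp+I\big)^{1/2},\qquad P_\ell=\big(Y_\ell^\top Y_\ell+Z_\ell^2\big)^{1/2}\succeq I .
\]
The matrix $P_\ell$ is $\ab(\cdot)$ of the matrix obtained by stacking $r_\ell-\Pi_\lb r_\ell$ on top of $I$. By the Araki--Yamagami inequality \eqref{AY} and Lemma \ref{uniform},
\begin{equation}\label{P}
P_\ell\approx\ab(r_\ell)\approx\sqrt{N_\ell}\,\Sigma_{\ell\ell}^{1/2}.
\end{equation}

\emph{Step 2: choice of $Q$.} Consider the compact convex set of families $X=(X_\ell)$ with $X_\ell\in\R^{m_\ell\times k_\ell}$ and $\|X_\ell\|_\op\le1$. To each associate the element of $\mathcal S$ given by
\[
Q_\ell=\begin{bmatrix}X_\ell\\ (I-X_\ell^\top X_\ell)^{1/2}\end{bmatrix}.
\]
The map $X\mapsto(Y_\ell P_\ell^{-1})_\ell$ is continuous and sends this set into itself. By Brouwer's theorem it has a fixed point, which we now use. Thus $Y_\ell=X_\ell P_\ell$, and
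\[
(Z_\ell P_\ell^{-1})^\top(Z_\ell P_\ell^{-1})=I-X_\ell^\top X_\ell .
\]
By the polar decomposition, $Z_\ell=\Omega_\ell(I-X_\ell^\top X_\ell)^{1/2}P_\ell$ for some orthogonal matrix $\Omega_\ell$.

\emph{Step 3: choice of $\cO'$.} Write $r_\ell^\perp=V_\ell\ab(r_\ell^\perp)$, where $V_\ell$ has $k_\ell$ orthonormal columns orthogonal to $[E_\lb,E'_\lb,H_\lb]$. This is possible because $N_\ell\ge m$. Put $H'_\lb=V_\ell\Omega_\ell$. Since $\|Z_\ell-\ab(r^\perp_\ell)\|_\op\le1$, Steps 1 and 2 give
\begin{equation}\label{rapprox}
r_\ell\approx H_\lb Y_\ell+V_\ell Z_\ell=[H_\lb,H'_\lb]\,Q_\ell P_\ell .
\end{equation}
For every letter, $[E_\ell,E'_\ell,H_\ell,H'_\ell]$ has orthonormal columns. So for each $e$ we can choose an orthogonal matrix $O'_e$ such that, for $\ell=e$,
\[
O'_\ell\,[E_\lb,E'_\lb,H_\lb,H'_\lb]=[H_\ell,H'_\ell,E_\ell,E'_\ell].
\]
The same identity then holds for $\ell=\bar e$ with $O'_{\bar e}=(O'_e)^\top$. By \eqref{rapprox}, \eqref{P} and Lemma \ref{explore}(b),
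\[
O'_\ell r_\ell\approx[E_\ell,E'_\ell]\,Q_\ell P_\ell\approx\sqrt{N_\ell}\,[E_\ell,E'_\ell]\,Q_\ell\Sigma_{\ell\ell}^{1/2}\approx\xi(Q)_\ell .
\]

\emph{Step 4: stability.} Let $w=w(Q)$. We have $(w,\Phi(w))=(\xi(Q),r)(I-B)^{-1}$, and this pair is within $C\log N$ of $(\cO'r,r)(I-B)^{-1}$. By \eqref{invariance} applied to $\cO'$, it follows that $w\approx\cO'\Phi(w)$. Since $\cO'\Phi$ is a $\kappa$-contraction, $w$ is within $C\log N$ of its fixed point. That fixed point is within $C$ of $w^*$ by Lemma \ref{explore}(c).
\end{proof}

\subsection{End of the proof of Theorem \ref{main}}
Let $\hat Q$ be the first minimizer of $\|w^*-w(Q)\|$ over the finite set $\cN$. On the event of Lemma \ref{uniform}, the map $Q\mapsto w(Q)$ is $C\sqrt N$-Lipschitz. Lemma \ref{match} therefore gives
\begin{equation}\label{close}
\|w^*-w(\hat Q)\|\le C\log N\quad\text{with probability at least }1-CN^{-2}.
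\end{equation}
The left side is always at most $\|w^*-w(Q_1)\|$ for a fixed $Q_1\in\cN$, whose fourth moment is at most $CN^2$. By the Cauchy--Schwarz inequality, $\E\|w^*-w(\hat Q)\|^2\le C(\log N)^2$.

Let $\zeta=(G_\ell\hat Q_\ell)_\ell$, and let $\gamma$ be the standard Gaussian measure on $\cH$. For each fixed $Q$, the family $(G_\ell Q_\ell)_\ell$ has law $\gamma$. A union bound shows that $\Law(\zeta)\le|\cN|\,\gamma$ as measures. Talagrand's inequality \eqref{T2} then gives
\[
W_2^2(\Law(\zeta),\gamma)\le2\log|\cN|\le C(\log N)^2 .
\]
The map $\zeta\mapsto w(\zeta\Sigma^{1/2})$ is $C$-Lipschitz. It sends $\gamma$ to $\nu$ and $\Law(\zeta)$ to $\Law(w(\hat Q))$. The triangle inequality proves the Wasserstein bound.

Finally, let $\psi$ be $1$-Lipschitz. By Gaussian concentration and a union bound, with probability at least $1-N^{-2}$ we have $|\psi(w(Q))-\int\psi\,d\nu|\le C\log N$ for all $Q\in\cN$. Together with \eqref{close}, this proves the last claim. \qed

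\appendix

\section{Standard inequalities}
We use three known results.

\emph{Gaussian concentration.} If $h$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}h\le1$ and $\mathbb P(|h-\E h|>t)\le2e^{-t^2/2}$. If also $h\ge0$, the variance bound shows that $\E h$ and $(\E h^2)^{1/2}$ differ by at most one.

\emph{The Araki--Yamagami inequality} \cite{AY81}. For linear maps $X,Y$ from $\R^n$ to a Hilbert space, in Hilbert--Schmidt norm,
\begin{equation}\label{AY}
\|\ab(X)-\ab(Y)\|\le\sqrt2\,\|X-Y\|.
\end{equation}

\emph{Talagrand's inequality} \cite{Tal96}. For a standard Gaussian measure $\gamma$ and a probability measure $\mu\ll\gamma$,
\begin{equation}\label{T2}
W_2^2(\mu,\gamma)\le2\int\log\frac{d\mu}{d\gamma}\,d\mu .
\end{equation}

\section{Proof of Lemma \ref{reduce}: reduction to a contraction}\label{app:reduce}
For two pairs, put $\cQ_0(\pi,\pi')=\ip w{w'}-\ip u{u'}$. For $M=a+b$, put $M^\dagger=a^\top-b^\top$. The map $\dagger$ is linear and reverses products. With $J=S+K$, direct expansion gives
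\[
\cQ_0(\pi M,\pi')=\cQ_0(\pi,\pi'M^\dagger),\qquad \cQ(\pi)=\cQ_0(\pi,\pi J),\qquad J^\dagger=J .
\]
The symmetric part of $J$ is $S\succeq\delta I$. So $J$ has a principal square root. It is an absolute constant times $\int_0^\infty J(t+J)^{-1}t^{-1/2}dt$, and $\|(t+J)^{-1}\|_\op\le(t+\delta)^{-1}$, so its norm is at most $C$.

The square root is a real polynomial in $J$. It therefore lies in our algebra and is fixed by $\dagger$. Thus $J^{1/2}=a+b$, with $a$ even and symmetric and $b$ odd and antisymmetric. The even part of $J$ is $S=aa^\top-bb^\top\succ0$. Hence $a$ is invertible and $\|a^{-1}b\|_\op<1$.

Put $(\tilde w,\tilde u)=(w,\Phi(w))J^{1/2}$. By Assumption \ref{a1}(c),
\[
\|\Delta\tilde w\|^2-\|\Delta\tilde u\|^2=\cQ(\Delta w,\Delta u)\ge\delta\big(\|\Delta w\|^2+\|\Delta u\|^2\big)\ge C^{-1}\|\Delta\tilde w\|^2 .
\]
In particular $\|\Delta\tilde w\|^2\ge\delta\|\Delta w\|^2$. So the continuous map $w\mapsto\tilde w$ is injective and has closed image. The image is open by invariance of domain, so the map is a bijection, with $C$-Lipschitz inverse. The display shows that $\tilde\Phi:\tilde w\mapsto\tilde u$ is $\kappa$-Lipschitz with $(1-\kappa)^{-1}\le C$. Evaluating at $w=0$ gives $\|\tilde\Phi(0)\|\le C\sqrt N$. The two Haar equations are equivalent by \eqref{invariance}, applied to $J^{1/2}$ and to its inverse.

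Now take a replica-symmetric solution for $\tilde\Phi$ with $\|\tilde B\|_\op<1$. The even matrix $h=a-b\tilde B$ is invertible, because $\|a^{-1}b\tilde B\|_\op<1$. The matrix $B=(a\tilde B-b)h^{-1}$ is odd, and
\[
J^{1/2}(I-\tilde B)=(I-B)h .
\]
Hence $I-B$ is invertible and $(\xi,r)=(\tilde\xi h^{-1},\tilde rh^{-1})$. So \eqref{replica} holds with $\Sigma=h^{-\top}\tilde\Sigma h^{-1}$. Equation \eqref{decoupled} is equivalent to $\tilde w=\tilde\Phi(\tilde w)\tilde B+\xi h$, which has exactly one solution by Banach's theorem. \qed

\section{Proof of Lemma \ref{exist}: existence}\label{app:exist}
Let $B$ be odd with $\|B\|_\op\le\kappa$. By Banach's theorem, \eqref{decoupled} has a unique solution $w$ for each $\xi$. It is $C$-Lipschitz in $\xi$, continuous in $(B,\xi)$, and satisfies $\|w\|\le C(\sqrt N+\|\xi\|)$.

Let $\Sigma\succ0$ be even and $\xi\sim\mathsf N(\Sigma)$. Put $u=\Phi(w)$, $r=u-wB$, $\Xi_0=[\xi,w]_0$ and $\Xi_1=[\xi,u]_1$. Then
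\begin{equation}\label{Xi}
\Xi_0=\Sigma+\Xi_1B,\qquad [\xi,r]_1=\Xi_1-\Xi_0B .
\end{equation}

\emph{Step 1: the update of $B$ preserves the ball.} We claim that
\begin{equation}\label{schwarz}
\|y^\top\Xi_1\|\le\kappa\,\|y^\top\Xi_0\|\qquad\text{for all }y\in\R^k .
\end{equation}
Let $v_\ell\in\R^{N_\ell}$ be centered Gaussian vectors with covariance $I/N_\ell$, independent of each other and of $\xi$. Let $(\dot w,\dot u)$ be the derivative of $(w,u)$ at $\xi$ in the direction $\dot\xi_\ell=v_\ell(y^\top\Sigma)_\ell$. It exists almost surely by Rademacher's theorem, and it satisfies $\dot w=\dot uB+\dot\xi$ and $\|\dot u\|\le\kappa\|\dot w\|$. Averaging over the $v_\ell$ and integrating by parts in $\xi$ gives
\[
\E\,v_\ell^\top\dot w_\ell=(y^\top\Xi_0)_\ell,\qquad \E\,v_\lb^\top\dot u_\ell=(y^\top\Xi_1)_\ell .
\]
Since $\E\|v_\ell\|^2=1$, the decompositions
\[
\dot w_\ell=v_\ell(y^\top\Xi_0)_\ell+\dot w^\perp_\ell,\qquad \dot u_\ell=v_\lb(y^\top\Xi_1)_\ell+\dot u^\perp_\ell
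\]
are orthogonal in $L^2$. The first identity in \eqref{Xi} gives $\dot w^\perp=\dot u^\perp B$. Therefore
\[
\|y^\top\Xi_1\|^2+\E\|\dot u^\perp\|^2=\E\|\dot u\|^2\le\kappa^2\E\|\dot w\|^2\le\kappa^2\|y^\top\Xi_0\|^2+\kappa^4\E\|\dot u^\perp\|^2,
\]
which proves \eqref{schwarz}. If $y^\top\Xi_0=0$, then $y^\top\Xi_1=0$, so $y^\top\Sigma=0$ and $y=0$. Thus $\Xi_0$ is invertible, and $\Xi_0^{-1}\Xi_1$ is odd with norm at most $\kappa$.

\emph{Step 2: a truncated fixed point.} Fix $\epsilon\in(0,1]$ and $\rho>0$. Consider the compact convex set of pairs $(B,\Sigma)$ with $B$ odd, $\|B\|_\op\le\kappa$, $\Sigma$ even, $\Sigma\succeq\epsilon I$ and $\tr(\Sigma-\epsilon I)\le\rho$. The map
\[
(B,\Sigma)\mapsto\big(\Xi_0^{-1}\Xi_1,\ \theta\,[r,r]_0+\epsilon I\big),\qquad \theta=\frac{\rho}{\max(\rho,\tr[r,r]_0)},
\]
sends this set into itself. It is continuous by dominated convergence, after writing $\xi=\zeta\Sigma^{1/2}$ with $\zeta$ standard Gaussian. Brouwer's theorem gives a fixed point. There $[\xi,r]_1=0$ by \eqref{Xi}, and $\Sigma\preceq[r,r]_0+\epsilon I$.

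\emph{Step 3: removing the truncation.} At this fixed point, expand the squared norms in \eqref{inverse}. The cross terms have mean zero because $[\xi,r]_1=0$. Since $B$ and $\Theta$ commute,
\[
\E\|w\|^2-\E\|u\|^2=\E\ip\xi{\xi M}-\E\ip r{rM},\qquad M=\Theta(I-BB^\top)\Theta^\top .
\]
The matrix $M$ is even and $0\preceq M\preceq CI$. So the right side is at most $C\epsilon N$. Combined with $\|u\|\le\kappa\|w\|+\|\Phi(0)\|$, this gives $\E\|w\|^2\le CN$. Hence $\tr[r,r]_0\le C$, with $C$ independent of $\rho$ and $\epsilon$. Choose $\rho$ larger than this constant, so that $\theta=1$. Finally let $\epsilon\to0$ along a subsequence on which $(B,\Sigma)$ converges. Both brackets in \eqref{replica} are continuous in $(B,\Sigma)$, including at singular $\Sigma$. The limit is the required solution. \qed

\section{Proof of Lemma \ref{unique}: uniqueness}\label{app:unique}
For random pairs $\pi=(w,u)$ and $\pi'=(w',u')$, define the matrix
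\[
\bb\pi{\pi'}=[w,w']_0-[u,u']_0+[w,u']_1-[u,w']_1 .
\]
For $b$ odd we have $[u,vb]_0=[u,v]_1b$ and $[u,vb]_1=[u,v]_0b$. It follows that
\[
\bb\pi{\pi'M}=\bb\pi{\pi'}M,\qquad \bb{\pi'}\pi=\bb\pi{\pi'}^\dagger .
\]
So $\bb\pi{\pi'}=0$ implies $\bb{\pi M}{\pi'M'}=0$ for all $M,M'$ in the algebra. Also,
\begin{equation}\label{EQ}
\E\,\cQ(\pi)=\sum_\ell N_\ell\tr\big(\bb\pi\pi J\big)_{\ell\ell}.
\end{equation}

Take two replica-symmetric solutions. Consider the even matrices $X$ with
\[
\begin{bmatrix}\Sigma&X\\X^\top&\Sigma'\end{bmatrix}\succeq0 .
\]
They form a nonempty compact convex set. For each such $X$, let $(\xi,\xi')$ be jointly Gaussian, independent across letters and rows, with marginals $\mathsf N(\Sigma)$ and $\mathsf N(\Sigma')$ and with $[\xi,\xi']_0=X$.

By \eqref{replica}, the map $X\mapsto[r,r']_0$ sends this set into itself. It is continuous: the marginals are fixed, so we may approximate $r$ and $r'$ in $L^2$ by bounded continuous functions, uniformly in $X$. Choose a fixed point by Brouwer's theorem. Then $[\xi,\xi']_0=[r,r']_0$.

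The conditional mean of $\xi$ given $\xi'$ is $\xi'$ times an even matrix. Hence $[\xi,r']_1=0$, and in the same way $[r,\xi']_1=0$. Thus the bracket $\bb\cdot\cdot$ vanishes between $(\xi,r)$ and $(\xi',r')$. By \eqref{replica} it also vanishes between each of these pairs and itself. Multiplying by $(I-B)^{-1}$ and $(I-B')^{-1}$, we get the same for $\pi=(w,\Phi(w))$ and $\pi'=(w',\Phi(w'))$. By \eqref{EQ}, $\E\,\cQ(\pi-\pi')=0$. Assumption \ref{a1}(c) now forces $w=w'$ almost surely.

It follows that $r-r'=w(B'-B)$. By \eqref{inverse} and \eqref{replica} we have $[\xi,w]_0=\Sigma\Theta$, so
\[
0=[\xi,r-r']_1=\Sigma\Theta(B'-B).
\]
If $\Sigma\succ0$, this gives $B=B'$. Then $\xi=\xi'$, and so $\Sigma=\Sigma'$. \qed

\section{Proofs of Lemmas \ref{explore} and \ref{uniform}}\label{app:explore}

\subsection{Exploration}
Let $w^{(0)}=0$ and $w^{(t+1)}=\cO\Phi(w^{(t)})$. Choose $\tau\le C\log N$ with $\kappa^\tau\|\Phi(0)\|\le1$. For any orthogonal matrices, $w^{(\tau)}$ is within $(1-\kappa)^{-1}$ of the corresponding fixed point. Computing it takes $m_\ell=\tau k_\ell$ products of $O_\ell$ with a vector. We perform them one at a time, in a fixed order.

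We maintain matrices $E_\ell$ and $H_\ell$, initially empty, such that $[E_\ell,H_\ell]$ has orthonormal columns and
\begin{equation}\label{known}
O_\ell\,[E_\lb,H_\lb]=[H_\ell,E_\ell].
\end{equation}
By invariance of Haar measure, given the past, the $O_e$ are independent and uniform subject to \eqref{known}.

To multiply a vector $v$ by $O_\ell$, choose a unit vector $h$ orthogonal to $[E_\lb,H_\lb]$, as a measurable function of the past, such that $v$ lies in the span of $[E_\lb,H_\lb,h]$. We do this even if $v$ already lies in the old span. Reveal $e=O_\ell h$. Given the past, $e$ is uniform on the unit sphere of $V^\perp$, where $V$ is the span of $[E_\ell,H_\ell]$. Append $h$ to $H_\lb$ and $e$ to $E_\ell$. Then \eqref{known} still holds, and it determines $O_\ell v$.

Let $n=\dim V\le m$. With fresh randomness, draw a standard Gaussian vector $g'$ in $V$ and a chi variable $\chi$ with $N_\ell-n$ degrees of freedom. Then $g=\chi e+g'$ is standard Gaussian and independent of the past. Append it to $G_\ell$. By Gaussian concentration, with probability at least $1-CN^{-3}$,
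\[
\|g-\sqrt{N_\ell}\,e\|\le|\chi-\sqrt{N_\ell-n}|+\sqrt n+\|g'\|\le C\sqrt{\log N}.
\]

When all the products are done, generate the $k_\ell$ columns of $E'_\ell$ with fresh randomness. Each is a uniform unit vector orthogonal to $[E_\ell,H_\ell]$ and to the earlier columns of $E'_\ell$. Attach a column of $G_\ell$ to each of them in the same way.

Part (a) holds by construction. Part (b) follows by summing squares over at most $C\log N$ columns. For (c), the hypothesis and its transpose show that $\cO'$ satisfies \eqref{known}. So $\cO'$ produces the same iterate $w^{(\tau)}$, and the two fixed points are within $2(1-\kappa)^{-1}$ of each other. \qed

\subsection{Uniform concentration}
Since $G_\ell$ has at most $N$ rows and columns, $\|G_\ell\|_\op\le C\sqrt N$ with probability at least $1-e^{-N}$. Now fix $Q\in\cN$ and $t\ge1$. Then $r=r(Q)$ is a $C$-Lipschitz function of $(G_\ell)$.

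By \eqref{AY}, each entry of $R=\ab(r_\ell)$ is $C$-Lipschitz. So $\E\|R-\E R\|^2\le C$, and $\|R-\E R\|\le Ct$ with probability at least $1-Ce^{-t^2}$. View $R$ and $\E R$ as linear maps from $\R^{k_\ell}$ to the space of square-integrable random vectors. Their absolute values are $(\E R^2)^{1/2}=\sqrt{N_\ell}\,\Sigma_{\ell\ell}^{1/2}$ and $\E R$. A second use of \eqref{AY} shows that these differ by at most $C$. Hence, with the same probability,
\[
\big\|\ab(r_\ell)-\sqrt{N_\ell}\,\Sigma_{\ell\ell}^{1/2}\big\|\le Ct .
\]

Next let $v$ be a column of $r_\ell$ and let $y$ be a fixed unit vector. The conditional mean of $G_\lb y$ given $\xi(Q)$ is a linear combination of the columns of $\xi(Q)_\lb$. So $\E\ip{G_\lb y}v=0$ by \eqref{replica}. The two $C$-Lipschitz functions $\|G_\lb y\pm v\|$ therefore have the same root mean square, which is at most $C\sqrt N$. With probability at least $1-Ce^{-t^2}$ both are within $Ct$ of it, and then
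\[
|\ip{G_\lb y}v|=\tfrac14\big|\|G_\lb y+v\|^2-\|G_\lb y-v\|^2\big|\le Ct(\sqrt N+t).
\]

Take $t=C\log N$ with $C$ large enough. Apply a union bound over $Q\in\cN$, the columns $v$, and $y$ in a $\frac12$-net of the unit sphere of size at most $5^m$. This proves the lemma for $Q\in\cN$. When $\|G_\ell\|_\op\le C\sqrt N$ for all $\ell$, moving $Q$ by $1/N$ moves $r(Q)$ by at most $C$. So the bounds extend to all of $\mathcal S$. \qed

\section{Proof of Theorem \ref{glm}}\label{app:glm}
In this appendix, constants depend only on $d$ and $\Lambda$ and are polynomial in $\Lambda$. Given $w$, the vector $x$ solves
\[
0\in A(x)+L_{zx}^\top T(L_{zx}x+L_{zw}w^f,z_0)+L_{ux}^\top w^b .
\]
The right side is the sum of $A$ and a Lipschitz monotone map of $x$. It is therefore maximal and strongly monotone. So $x$ exists, is unique, and is a $C$-Lipschitz function of $w$, with norm at most $C\sqrt N$ at $w=0$. The same then holds for $z$, $z_0$ and $\Phi$. This gives parts (a) and (b) of Assumption \ref{a1}. It remains to construct $K$ and $S$.

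\emph{The odd part.} Let
\[
\mathcal K=\ip{\Delta w^f}{\Delta u^b}-\ip{\Delta w^b}{\Delta u^f}.
\]
The $j$-th forward and backward columns carry opposite letters. So $\mathcal K=2\ip{\Delta w}{\Delta u\,K}$ for an odd antisymmetric matrix $K$. Substitute the deterministic relations of \eqref{forward} and \eqref{backward}. The terms in $L_{uw}$ and $L_{zx}$ cancel, which gives the equality below. Monotonicity then gives the inequality:
\begin{equation}\label{Kbound}
\mathcal K=\ip{\Delta v}{\Delta z}-\ip{\Delta p}{\Delta x}\ge\Lambda^{-1}\|\Delta x\|^2-\Lambda\|\Delta z\|\,\|\Delta z_0\| .
\end{equation}

\emph{The even part.} Suppose that $n$ columns satisfy $\|\Delta u_j\|^2\le C_0(\beta^2+\sum_{i<j}\|\Delta w_i\|^2)$, with $C_0\ge1$. For $\epsilon\le1/(4C_0)$, summing geometric series gives
\begin{equation}\label{triangular}
\sum_{j=1}^n\epsilon^j\big(\|\Delta w_j\|^2-\|\Delta u_j\|^2\big)\ge\frac{\epsilon^n}2\sum_{j=1}^n\|\Delta w_j\|^2-2C_0\epsilon\beta^2 .
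\end{equation}
List the student columns $w^s=(w^f,w^b)$ with the forward columns first and the backward columns in reverse order. By triangularity they satisfy the hypothesis with $\beta^2=\|\Delta x\|^2+\|\Delta w^0\|^2$. Take $\epsilon=1/(4C_0\Lambda)$ and add \eqref{triangular} to \eqref{Kbound}. We have $\|\Delta z\|\le C(\|\Delta x\|+\|\Delta w^s\|)$ and $\|\Delta z_0\|\le C\|\Delta w^0\|$. By Young's inequality the sum is at least
\[
C^{-1}\|\Delta w^s\|^2-C\|\Delta w^0\|^2 .
\]
The teacher columns satisfy the hypothesis of \eqref{triangular} with $\beta=0$. Adding a large multiple of their inequality absorbs the negative term.

We obtain a form $\cQ$ with $S$ diagonal and $C^{-1}I\preceq S\preceq CI$, such that $\cQ(\Delta w,\Delta u)\ge C^{-1}\|\Delta w\|^2$. Since $\|\Delta u\|\le C\|\Delta w\|$, rescaling $(S,K)$ gives Assumption \ref{a1}(c) with $\delta=C^{-1}$.

Finally, $(x,z,z_0)$ is a $C$-Lipschitz function of $w$, and it equals $(\hat x,F\hat x,F_0x_0)$ at $w=w^*$. The Wasserstein bound follows from Theorem \ref{main}. \qed

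\end{document}
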